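\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\renewcommand{\theenumi}{\roman{enumi}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem*{assumption}{Assumptions}

\renewcommand{\S}{\mathbb{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cL}{\mathcal{L}}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title[Mediated Sets and Alternating Projections]{Mediated Sets and the Exact Rates of Alternating Projections for the PSD Cone and an Affine Subspace of Given Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
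For every $d$, we find all rates that occur for alternating projections between the positive semidefinite cone and an affine subspace of dimension $d$. No assumption is made on the intersection, which may be empty. The rates form a finite list described by mediated sets. A convergent sequence converges at $O(k^{-1/(2^{d+1}-2)})$, whatever the matrix size and the singularity degree, and this bound is attained. For a plane, the possible convergence rates are exactly linear, $k^{-1/2}$, $k^{-1/4}$ and $k^{-1/6}$. The growth exponents of unbounded sequences in dimension $d$ are exactly the positive numbers $\frac12-\alpha$, where $k^{-\alpha}$ is a convergence rate in dimension $d+1$.
\end{abstract}

\maketitle

\section{Introduction}

Denote by $\S^n$ the space of real symmetric matrices of size $n$ and by $\S^n_+$ its positive semidefinite (PSD) cone. Given an affine subspace $E\subset\S^n$ and $U_0\in E$, we call the sequence $U_{k+1}=P_E\circ P_{\S^n_+}(U_k)$ of alternating projections an \textit{AP sequence}. Let $F$ be the set of points of $E$ nearest to $\S^n_+$, so that $F=E\cap\S^n_+$ whenever this intersection is nonempty. An AP sequence converges to a point of $F$ if $F\ne\emptyset$, and $\|U_k\|\to\infty$ otherwise \cite{BB}.

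When $E\cap\S^n_+$ is nonempty and has singularity degree $s$, Drusvyatskiy, Li and Wolkowicz \cite{DLW} deduced the rate $O(k^{-1/(2^{s+1}-2)})$ from Sturm's error bound \cite{St}; see \cite{NLL,Pa} for recent work on the tightness of such error bounds. Sekiguchi, Ochiai and Waki \cite[Theorem 1.1]{SOW} proved that if $E$ is a line meeting $\S^n_+$ in one point, then the rate is $O(k^{-1/2})$ regardless of $s$. The same authors obtained the rate $\Theta(k^{-1/6})$ for certain $3$-planes in $\S^3$ \cite{OSW}, and exact rates for lines and some semialgebraic sets \cite{OSW2}.

In this paper, we extend the theorem of \cite{SOW} to all dimensions, remove the assumption on the intersection, and replace the upper bound by the complete list of rates. The list is combinatorial. For a finite set $S\subset\Q$ with at least two elements, we call $\min S$ and $\max S$ its \textit{endpoints} and the other elements its \textit{interior points}. Following Reznick \cite{Re}, we say that $S$ is \textit{mediated} if each interior point is the midpoint of two distinct points of $S$. Let $\cL_d$ be the set of $\ell>1$ for which there is a mediated set with at most $d$ interior points whose two smallest elements are $0,1$ and whose largest element is $\ell$. Then $\cL_0=\emptyset$ and
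\[
\cL_1=\{2\},\quad \cL_2=\{2,3,4\},\quad
\cL_3=\{2,\tfrac73,\tfrac52,\tfrac83,3,4,5,6,7,8\}.
\]
For every $d\ge1$, the set $\cL_d$ is finite with maximum $2^d$ (Corollary~\ref{cor:list}). Our main result is as follows.

\begin{thm}\label{thm:main}
Let $E\subset\S^n$ be an affine subspace of dimension $d\ge1$, and let $\{U_k\}$ be an AP sequence.
\begin{enumerate}
\item Suppose $F\neq\emptyset$, and put $c=d-\dim F$ and $U_*=\lim U_k$. Then either $\{U_k\}$ converges linearly, or
\[
\|U_k-U_*\|\sim Ck^{-\frac1{2\ell-2}}\quad\text{for some }C>0,\ \ell\in\cL_c.
\]
\item If $F=\emptyset$, then
\[
\|U_k\|\sim Ck^{\frac12-\frac1{2\ell-2}}\quad\text{for some }C>0,\ \ell\in\cL_{d+1}\setminus\{2\}.
\]
\item If $F=\emptyset$ and $\dist(E,\S^n_+)=0$, then $\|U_k\|\sim Ck^{w/2}$, where $w\in(0,1)$ is rational with denominator at most $2^d$.
\end{enumerate}
Conversely, for all $1\le c\le d$, each exponent listed in \textup{(i)}, \textup{(ii)} or \textup{(iii)} is attained by some $E$ and $U_0$ of the corresponding kind with $n\le2d$. In \textup{(i)}, one can take $E\cap\S^n_+\ne\emptyset$.
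\end{thm}

In particular, for $c\ge1$ we obtain the tight bound
\[
\|U_k-U_*\|=O\bigl(k^{-\frac1{2^{c+1}-2}}\bigr),
\]
whose case $c=d=1$ contains \cite[Theorem 1.1]{SOW}. For $c=2$ the sublinear rates are $k^{-1/2}$, $k^{-1/4}$ and $k^{-1/6}$, and for $c=3$ there are ten of them. On a line, an unbounded AP sequence grows like $k^{1/4}$ or $k^{1/3}$. The theorem does not say which member of the list belongs to a given pair $(E,U_0)$.

The main tool is a deformation theorem for arcs of PSD matrices (Theorem~\ref{thm:deform}). An arc in an $m$-dimensional space involves at most $m$ orders of magnitude, and those outside the largest mediated subset can be lowered without losing semidefiniteness. On the other hand, the rate of an AP sequence is governed by an arc which admits no such improvement (Theorem~\ref{thm:gradient}). For this auxiliary step, we adapt the characteristic exponents of Kurdyka, Mostowski and Parusi\'nski \cite{KMP} to a discrete sequence; see \cite{Gr} for gradient flows at infinity. Midpoint inequalities between the orders of the entries of a PSD matrix are familiar in tropical geometry \cite{Yu,BRSVY}. Our examples use the known correspondence between mediated sets and systems of $2\times2$ semidefinite constraints \cite{Wa}.

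Section~\ref{section:prelim} collects notation and facts on mediated sets. The deformation theorem is proved in Section~\ref{section:arcs}, and Section~\ref{section:gradient} finds the leading term of a gradient sequence. In Section~\ref{section:ap} we combine the two and construct the examples.

\section{Preliminaries}\label{section:prelim}

\subsection{Basic notation}
We use the inner product $\langle U,V\rangle=\tr(UV)$ on $\S^n$, and $\|\cdot\|$ is the Frobenius or Euclidean norm. We write $U\succeq O$ for $U\in\S^n_+$, $U\oplus V$ for a block diagonal matrix, and $a_k\sim b_k$ if $a_k/b_k\to1$. A sequence $x_k\to x_*$ converges \textit{linearly} if $\|x_{k+1}-x_*\|\le\lambda\|x_k-x_*\|$ for some $\lambda<1$ and all large $k$. This includes finite convergence.

An \textit{arc} is a semialgebraic map $z(t)\in\R^m$, considered for all sufficiently small $t>0$. It has a convergent Puiseux expansion, which can be differentiated termwise. Thus a nonzero arc satisfies $z(t)=t^e(v+o(1))$ with $v\neq0$ and $e\in\Q$, and we call $e$ its \textit{order}. We also use the curve selection lemma and the {\L}ojasiewicz inequality; see \cite[Chapter 2]{BCR}. Curve selection at infinity follows by the inversion $x\mapsto x/\|x\|^2$.

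\subsection{Mediated sets}
Being mediated is invariant under invertible affine maps of $\Q$. A set as in the definition of $\cL_d$ contains $2$, because $1$ can only be the midpoint of $0$ and $2$.

\begin{example}
Consider such a set with $\ell>2$. If $2$ is the midpoint of $\ell$ and one of $0,1$, then $\ell=4$ or $3$. This gives $\cL_2$. With a third interior point $e$, there are two further possibilities. Either $1<e<2$, $\ell=4-e$ and $e\in\{\frac32,\frac\ell2,\frac{1+\ell}2\}$, so that $\ell=\frac52,\frac83,\frac73$; or $e\in\{3,4\}$ and $\ell\in\{2e,2e-1,2e-2\}$. This gives $\cL_3$.
\end{example}

\begin{lemma}[{\cite[Theorem 11 and Corollary 21]{Wa}}]\label{lemma:wang}
Let $0<b<a$ be coprime integers. The least number of interior points of a mediated set with endpoints $0,1$ that contains $b/a$ is $\lceil\log_2a\rceil$.
\end{lemma}

\begin{cor}\label{cor:list}
For $d\ge1$ we have $\max\cL_d=2^d$ and, for fractions in lowest terms,
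\[
\{a/b\ge2: a-b\le2^{d-1}\}\subset\cL_d\subset\{a/b\ge2:a\le2^d\}.
\]
\end{cor}
\begin{proof}
Dividing a mediated set by $\ell$ and applying Lemma~\ref{lemma:wang} gives the second inclusion. Clearly $2\in\cL_d$. If $a/b>2$ and $a-b\le2^{d-1}$, the lemma gives a mediated set with endpoints $1,a/b$ that contains $2$ and has at most $d-1$ interior points. Adjoining $0$ proves the first inclusion. Finally, $\{0,1,2,4,\ldots,2^d\}$ is mediated.
\end{proof}

For a finite set $S\subset\Q$ with $\#S\ge2$, let $S^*$ be the union of all mediated subsets of $S$ that contain both endpoints of $S$. It is the largest such subset.

\begin{lemma}\label{lemma:psi}
There is a strictly increasing map $\psi:S\to\Q$ such that
\begin{enumerate}
\item $\psi(e)=e$ for $e\in S^*$, and $\psi(e)<e$ for $e\notin S^*$;
\item if $a,b,e\in S$ and $2e\ge a+b$, then $2\psi(e)\ge\psi(a)+\psi(b)$, with strict inequality when $2e>a+b$.
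\end{enumerate}
\end{lemma}
\begin{proof}
As in \cite{Re}, we delete from $S$, one at a time and as long as possible, an interior point which is not the midpoint of two distinct remaining points. No point of $S^*$ is deleted and the final set is mediated, so the final set is $S^*$. Let $e_1,e_2,\ldots$ be the deleted points in order. Put $h(e_i)=2^{-i}$, and $h=0$ on $S^*$.

If $2e=a+b$, then $2h(e)\le h(a)+h(b)$. This is clear if $a=b$ or $e\in S^*$. Otherwise $e=e_i$, and one of $a,b$ was deleted before $e_i$, which gives the inequality. Hence $\psi(e)=e-\delta h(e)$ has the required properties for a small rational $\delta>0$.
\end{proof}

For each interior point $e$ of a mediated set, we fix points $e^-<e<e^+$ of the set with $2e=e^-+e^+$.

\begin{lemma}\label{lemma:max}
Let $S$ be mediated, and let $u:S\to\R$ satisfy $2u(e)\le u(e^-)+u(e^+)+C$ at all interior points. Let $\bar u$ be the affine function that agrees with $u$ at the endpoints. Then $u\le\bar u+C'$, where $C'$ depends only on $S$ and $C$.
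\end{lemma}
\begin{proof}
Put $v(e)=u(e)-\bar u(e)+\lambda(e-\min S)(e-\max S)$. For $\lambda$ large in terms of $S$ and $C$, we have $2v(e)<v(e^-)+v(e^+)$ at all interior points. So $v$ attains its maximum at an endpoint, where it vanishes.
\end{proof}

\section{Arcs of positive semidefinite matrices}\label{section:arcs}

\subsection{The order set}
For an arc $z$, let $V$ be the real linear span of its coordinate functions. The \textit{order set} of $z$ is the set of orders of the nonzero elements of $V$.

\begin{lemma}\label{lemma:orders}
The order set $S$ of $z$ has $\dim V$ elements, and
\begin{equation}\label{eq:decomp}
z(t)=\sum_{e\in S}u_e(t)v_e,\qquad u_e(t)=t^e(1+o(1)),
\end{equation}
for some $u_e\in V$ and constant vectors $v_e$.
\end{lemma}
\begin{proof}
Choose $u_e\in V$ with leading term $t^e$ for each $e\in S$. These functions are linearly independent, so $S$ is finite. Subtracting a suitable multiple of $u_e$ from an element of order $e$ gives zero or raises the order. Hence they span $V$.
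\end{proof}

\subsection{Deformation of an arc}
Suppose $\#S\ge2$, and let $\psi$ be as in Lemma~\ref{lemma:psi}. For $R>1$ we define the \textit{deformation} of \eqref{eq:decomp} by
\[
\tilde z(t)=\sum_{e\in S}R^{e^2}t^{\psi(e)}v_e.
\]
For a linear map $T$, the leading terms of $Tz$ and $T\tilde z$ both come from the least $e$ with $Tv_e\ne0$. Therefore, for $v\neq0$,
\begin{equation}\label{eq:leading}
Tz(t)=t^e(v+o(1))\ \Longrightarrow\ T\tilde z(t)=R^{e^2}t^{\psi(e)}(v+o(1)).
\end{equation}

\begin{thm}\label{thm:deform}
Let $M:\R^m\to\S^n$ be linear, and suppose $M(z(t))\succeq O$ for small $t>0$. If $R$ is sufficiently large, then $M(\tilde z(t))\succeq O$ for small $t>0$.
\end{thm}

The next example explains the role of the factors $R^{e^2}$.

\begin{example}
The matrix on the left below is PSD for small $t$, and it has $S=\{0,1,2,5\}$ and $S^*=\{0,5\}$. The proof of Lemma~\ref{lemma:psi} gives $\psi(2)=2\psi(1)<2$. With $u=t^{\psi(1)}$, the deformation is the matrix on the right:
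\[
\begin{pmatrix}1&t&0\\t&t^2+t^3&t^5\\0&t^5&t^5\end{pmatrix},\qquad
\begin{pmatrix}1&Ru&0\\Ru&R^4u^2&R^{25}t^5\\0&R^{25}t^5&R^{25}t^5\end{pmatrix}.
\]
The term $t^3$ has been lost, and the second matrix would be indefinite for $R=1$. For $R>1$ it is positive definite when $t$ is small.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:deform}]
Put $X(t)=M(z(t))=\sum_eu_e(t)B_e$, where $B_e=M(v_e)$. For $a\in S$, let
\[
V_a=\{\xi\in\R^n:\xi^TX(t)\xi=O(t^a)\},\qquad
V_\infty=\{\xi\in\R^n:\xi^TX(t)\xi\equiv0\}.
\]
Since $X(t)\succeq O$, these are nested linear subspaces, and $V_{\min S}=\R^n$. Let $H_a$ be the orthogonal complement of $V_{a'}$ in $V_a$, where $a'$ is the successor of $a$ in $S\cup\{\infty\}$. For $\xi\in V_\infty$ we have $X(t)\xi\equiv0$, and hence $B_e\xi=0$ for all $e$. So it suffices to work on $\bigoplus_aH_a$. Let $B_e^{ab}$ be the block of $B_e$ corresponding to $H_a\times H_b$.

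By the Cauchy--Schwarz inequality, the $(a,b)$ block of $X(t)$ is $O(t^{(a+b)/2})$. Thus $B_e^{ab}=O$ whenever $2e<a+b$. For $0\ne\xi\in H_a$, the nonnegative function $\xi^TX(t)\xi$ has order exactly $a$. Thus $B_a^{aa}$ is positive definite.

Apply to $M(\tilde z(t))$ the congruence which multiplies $H_a$ by $R^{-a^2/2}t^{-\psi(a)/2}$. The $(a,b)$ block becomes
\[
\sum_{e\in S,\ 2e\ge a+b}R^{e^2-\frac{a^2+b^2}2}\,t^{\psi(e)-\frac{\psi(a)+\psi(b)}2}B_e^{ab}.
\]
By Lemma~\ref{lemma:psi}, for fixed $R$ the terms with $2e>a+b$ tend to zero with $t$. A term with $2e=a+b$ equals $B_a^{aa}$ if $a=b$. If $a\ne b$, its norm is at most $R^{-(a-b)^2/4}\|B_e\|$ for $t\le1$. Taking first $R$ large and then $t$ small, we make the transformed matrix as close as we wish to the positive definite matrix $\bigoplus_aB_a^{aa}$.
\end{proof}

\section{Leading terms of gradient sequences and the method of characteristic exponents}\label{section:gradient}

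In this section, $f:\R^d\to\R$ and $\sigma\in\{1,-1\}$ satisfy the following.

\begin{assumption}[$*$]
The function $f$ is convex and semialgebraic, $\nabla f$ is $1$-Lipschitz, and $\inf f=0$. If $\sigma=1$, then $f(0)=0$. If $\sigma=-1$, then $f$ has no zero.
\end{assumption}

We put $s(x)=\|x\|^\sigma$, so that $s(x)\to0$ means $x\to0$ or $\|x\|\to\infty$ according to the sign of $\sigma$. A \textit{gradient sequence} is a sequence with $x_{k+1}=x_k-\nabla f(x_k)$. We write $f_k=f(x_k)$, $g_k=\|\nabla f(x_k)\|$ and $s_k=s(x_k)$. Recall the inequality
\[
f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\|\nabla f(y)-\nabla f(x)\|^2
\]
from \cite[Theorem 2.1.5]{Ne}. Applied to $x_k$ and $x_{k+1}$ in both orders, it gives
\begin{equation}\label{eq:descent}
\tfrac12(g_k^2+g_{k+1}^2)\le f_k-f_{k+1}\le g_k^2.
\end{equation}
So $f_k$ and $g_k$ are nonincreasing. Also $\|\nabla f\|^2\le2f$, and hence $\sqrt f$ is Lipschitz. For a zero $y$ of $f$, the same inequality gives
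\begin{equation}\label{eq:fejer}
\|x_{k+1}-y\|^2\le\|x_k-y\|^2-2f_k.
\end{equation}
For arbitrary $y$, convexity and \eqref{eq:descent} give \eqref{eq:fejer} with $f_{k+1}-f(y)$ in place of $f_k$. It follows that $f_k\to0$. Thus $x_k$ converges to a zero of $f$ if there is one, and $\|x_k\|\to\infty$ otherwise.

\subsection{The method of characteristic exponents}
We call $p\in\Q$ a \textit{stable exponent} of $f$ if there are an arc $\gamma(t)=t^\sigma(\theta+o(1))$ with $\theta\neq0$ and a number $\eta>0$ such that, for small $t>0$,
\begin{equation}\label{eq:stable}
f(\gamma(t))=O(t^p),\qquad f(t^\sigma y)\ge\eta t^p\quad\text{whenever }\|y-\theta\|\le\eta.
\end{equation}
For $K>0$, we define
\[
W=\{x\ne0:f(x)>0,\ \|x\|\|\nabla f(x)\|\le Kf(x)\},\qquad
\omega(x)=\sigma\frac{\langle\nabla f(x),x\rangle}{f(x)}.
\]
The next lemma follows the construction of characteristic exponents in \cite{KMP}.

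\begin{lemma}\label{lemma:char}
There are $t_0,\kappa>0$, a finite set $\Pi$ of stable exponents, and a partition of $W\cap\{s<t_0\}$ into sets $W_p$ $(p\in\Pi)$ with $\inf_{W_p}s=0$, such that, uniformly on $W_p$,
\[
f=\Theta(s^p),\qquad\omega=p+O(s^\kappa).
\]
\end{lemma}
\begin{proof}
Let $\gamma$ be an arc in $W$ along which $s\to0$, parametrized so that $s(\gamma(t))=t$. Then $\gamma(t)=t^\sigma(\theta+o(1))$ with $\|\theta\|=1$, and $t\gamma'(t)=\sigma\gamma(t)+o(t^\sigma)$. By the definition of $W$,
\[
\frac{t(f\circ\gamma)'(t)}{f(\gamma(t))}=\omega(\gamma(t))+o(1).
\]
Hence $\omega(\gamma(t))$ tends to the order of $f\circ\gamma$. This order is a stable exponent, since convexity gives $f(x)\ge f(\gamma(t))/2$ for $\|x-\gamma(t)\|\le t^\sigma/(2K)$.

Let $\Pi$ be the set of cluster values of $\omega(x)$ as $s(x)\to0$ in $W$. By curve selection, each of them is the limit along an arc as above. So $\Pi$ is a semialgebraic subset of $\Q$, and is therefore finite. As $|\omega|\le K$ on $W$, for small $t_0$ the set $W\cap\{s<t_0\}$ is partitioned into the semialgebraic sets $W_p$ on which $p$ is the element of $\Pi$ nearest to $\omega$.

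The supremum of $|\omega-p|$ over $W_p\cap\{s\le t\}$ is a semialgebraic function of $t$ tending to $0$, so it is $O(t^\kappa)$ for some $\kappa>0$. If $f/s^p$ or its reciprocal were unbounded on $W_p$ as $s\to0$, it would tend to infinity along an arc in $W_p$. This is impossible, since $f$ has order $p$ along such an arc. Decreasing $t_0$ finishes the proof.
\end{proof}

\subsection{The leading term of a gradient sequence}
Let $N>0$, and take $K=4N+6$ in the definition of $W$. For $x_k\neq0$, put
\[
\delta_k=g_k/\|x_k\|,\qquad\tau_k=f_k/\|x_k\|^2.
\]
Suppose $0<\tau_k\le1/8$. Then $\delta_k\le1/2$, and hence $x_{k+1}\ne0$ and $|\log(s_{k+1}/s_k)|\le2\delta_k$. If in addition $x_k\notin W$, then $g_k^2/f_k>K\delta_k$, and \eqref{eq:descent} gives $f_{k+1}\le f_k\exp(-K\delta_k/2)$. Therefore, for $0<\tau_k\le1/8$ and $x_k\notin W$,
\begin{equation}\label{eq:outside}
\frac{f_{k+1}}{s_{k+1}^a}\le\exp(-\delta_k)\frac{f_k}{s_k^a}\qquad(0\le a\le N+1).
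\end{equation}

\begin{lemma}\label{lemma:trap}
Let $\max\{0,2\sigma\}<p\le N$ and $\Lambda>0$. There is $t_1>0$ such that $s_k\sim Ck^{-1/(p-2\sigma)}$, with some $C>0$, for every gradient sequence with the following properties:
\begin{enumerate}
\item $x_0\ne0$, $f_0\le\Lambda s_0^p$, and $f_k>0$ whenever $x_k\ne0$;
\item $s_k\le t_1$ for all $k$, and $s_k\to0$;
\item no $x_k$ lies in a set $W_{p'}$ with $p'>p$;
\item for some $\eta>0$, we have $f_k\ge\eta s_k^p$ for infinitely many $k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $b=p-2\sigma>0$ and $R_k=f_k/s_k^p$, so that $\tau_k=R_ks_k^b$. We may assume $\kappa\le\min\{b,p\}$, and we set $W_p=\emptyset$ if $p\notin\Pi$.

We first estimate one step from a point $x_k\in W_p$ with $s_k$ small, with constants independent of the sequence. Here $\tau_k=\Theta(s_k^b)$ and $\delta_k\le K\tau_k$. From $\|x_{k+1}\|^2/\|x_k\|^2=1-2\sigma\omega(x_k)\tau_k+\delta_k^2$ and the Cauchy--Schwarz inequality, we get
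\begin{equation}\label{eq:inside}
\log\frac{s_{k+1}}{s_k}=-(p+O(s_k^\kappa))\tau_k,\qquad
\frac{g_k^2}{f_k}\ge\omega(x_k)^2\tau_k=(p^2+O(s_k^\kappa))\tau_k.
\end{equation}
By \eqref{eq:descent}, $\log(f_{k+1}/f_k)\le-(g_k^2+g_{k+1}^2)/(2f_k)$. Hence
\[
\log\frac{R_{k+1}}{R_k}\le\frac{g_k^2-g_{k+1}^2}{2f_k}+O(s_k^\kappa\tau_k).
\]
Let $\nu=p/(2p-2\sigma)\in(0,1)$. Since $g_k\le Kf_k/\|x_k\|=O(f_k^{1-\sigma/p})$, we have $1/f_k=O(g_k^{-2\nu})$. Moreover, \eqref{eq:descent} and \eqref{eq:inside} give $s_k^\kappa\tau_k=O(f_k^{\kappa/p-1}(f_k-f_{k+1}))$. Now we use
\[
(u-v)u^{\beta-1}\le(u^\beta-v^\beta)/\beta\qquad(0\le v\le u,\ u>0,\ 0<\beta\le1)
\]
with $\beta=1-\nu$ and $\beta=\kappa/p$. For a suitable constant $C_1$, we obtain
\[
\log\frac{R_{k+1}}{R_k}\le h_k-h_{k+1},\qquad\text{where }h_k=C_1\bigl(g_k^{2-2\nu}+f_k^{\kappa/p}\bigr).
\]
Note that $h_k$ is defined for all $k$ and decreases to $0$.

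Let $\epsilon_k=\delta_k$ if $x_k\notin W$, and $\epsilon_k=0$ otherwise. We claim that, for all $k$, we have $x_{k+1}\neq0$ and
\begin{equation}\label{eq:lyapunov}
\log R_{k+1}+h_{k+1}\le\log R_k+h_k-\epsilon_k.
\end{equation}
Choose $t_1<t_0$ so small that the above estimates apply, $2\Lambda t_1^b\le1/8$, and $f>2\Lambda s^p$ on $W_{p'}\cap\{s\le t_1\}$ for all $p'<p$. Since $g_0^2\le2f_0\le2\Lambda t_1^p$, we can also ensure $h_0\le\log2$. If the claim holds for the indices below $k$, then $R_k\le2\Lambda$. So $\tau_k\le1/8$, and either $x_k\in W_p$ or $x_k\notin W$. The claim for $k$ follows from the preceding paragraph in the first case, and from \eqref{eq:outside} in the second.

By \eqref{eq:lyapunov} and (iv), $R_k$ has a limit $R_\infty>0$, and $\sum\epsilon_k<\infty$. Put $y_k=s_k^{-b}$, so that $\tau_ky_k=R_k$. If $x_k\in W_p$, then \eqref{eq:inside} gives $y_{k+1}-y_k=bpR_\infty+o(1)$. If $x_k\notin W$, then $y_{k+1}-y_k=O(\epsilon_ky_k)$, and $\epsilon_ky_k>KR_k$ is bounded away from zero. In both cases,
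\[
y_{k+1}-y_k=bpR_\infty+o(1)+O(\epsilon_ky_k).
\]
As $\sum\epsilon_k<\infty$, this implies $y_k=O(k)$. Kronecker's lemma then gives $\sum_{j<k}\epsilon_jy_j=o(k)$. Thus $y_k\sim bpR_\infty k$.
\end{proof}

\begin{thm}\label{thm:gradient}
Let $f$ satisfy the assumptions $(*)$.
\begin{enumerate}
\item Let $\{x_k\}$ be a gradient sequence. If $\sigma=1$, suppose that it converges to $0$, but not linearly. Then $s_k\sim Ck^{-1/(p-2\sigma)}$ for some $C>0$ and some stable exponent $p>\max\{0,2\sigma\}$.
\item Suppose $p>\max\{0,2\sigma\}$ and $0<\liminf_{s(x)\to0}f(x)/s(x)^p<\infty$. Then some gradient sequence satisfies $s_k\sim Ck^{-1/(p-2\sigma)}$ with $C>0$.
\end{enumerate}
\end{thm}
\begin{proof}
(i) All $f_k$ are positive, since otherwise the sequence would be eventually constant. We first show that
\begin{equation}\label{eq:loj}
s_k^N=O(f_k)\quad\text{for some }N\ge2.
\end{equation}
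For $\sigma=-1$, this holds because $\min_{\|x\|=r}f(x)$ is a positive semialgebraic function of $r$. For $\sigma=1$, let $y$ be the point of $Z=f^{-1}(0)$ nearest to $x_k$. By \eqref{eq:fejer}, $\|y\|=\lim_j\|x_j-y\|\le\|x_k-y\|$, and so $\|x_k\|\le2\dist(x_k,Z)$. The {\L}ojasiewicz inequality $\dist(x,Z)^N=O(f(x))$ on a ball gives \eqref{eq:loj}. We use this $N$ to define $W$.

We claim that the sequence visits some $W_p$ with $p>\max\{0,2\sigma\}$ infinitely often. Suppose not. We show that $x_k\notin W$ and $\tau_k\le1/8$ for all large $k$. If $\sigma=-1$, this follows from $f_k\to0$ and $\|x_k\|\to\infty$, because $f$ is bounded away from zero on each $W_p$ with $p\le0$. If $\sigma=1$, there is $\eta\in(0,1/8)$ such that $f(x)\ge\eta\|x\|^2$ on each $W_p$ with $p\le2$. Since the convergence is not linear, \eqref{eq:fejer} gives $\tau_k<\eta$ for arbitrarily large $k$. For such a $k$ we have $x_k\notin W$, and \eqref{eq:outside} with $a=2$ gives $\tau_{k+1}<\eta$, so induction applies. In both cases, \eqref{eq:outside} now gives $f_k=O(s_k^{N+1})$, contrary to \eqref{eq:loj}.

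Let $p$ be the largest exponent for which $W_p$ is visited infinitely often. Then $p\le N$ by \eqref{eq:loj}. Lemma~\ref{lemma:trap}, with $\Lambda=\sup_{W_p}f/s^p$, applies to the tail of the sequence starting at a sufficiently late visit to $W_p$.

(ii) Take $N=p$, and let $\Lambda$ exceed the limit inferior. By hypothesis, $\Pi$ has no element greater than $p$. Choose $x_0\neq0$ with $f_0\le\Lambda s_0^p$ and $s_0$ small. If $\sigma=1$, then $0$ is the only zero of $f$ by convexity, so $s_k$ decreases to $0$. If $\sigma=-1$, then $s_k\to0$, and $f_k\le f_0$ shows that $\sup_ks_k$ is as small as we wish when $f_0$ is small. Hence Lemma~\ref{lemma:trap} applies.
\end{proof}

\section{Convergence Analysis of the Alternating Projection Method}\label{section:ap}

\subsection{Gradient formula}
Parametrize $E$ by $\phi(x)=A+B(x)$, where $A\in E$ and $B:\R^d\to\S^n$ is a linear isometry, and put
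\[
f(x)=\tfrac12\dist(\phi(x),\S^n_+)^2-\tfrac12\dist(E,\S^n_+)^2.
\]
This function is convex and semialgebraic with infimum $0$, and $\phi$ maps its zero set onto $F$. Its gradient $\nabla f(x)=B^*(\phi(x)-P_{\S^n_+}(\phi(x)))$ is $1$-Lipschitz. Since $P_E(V)=\phi(B^*(V-A))$, we have
\[
P_E\circ P_{\S^n_+}(\phi(x))=\phi(x-\nabla f(x)),
\]
as in \cite[Proposition 3.1]{OSW}. Thus AP sequences are the images of gradient sequences of $f$.

We next describe the sublevel sets of $f$ by linear matrix inequalities. Let $D$ be the displacement vector of \cite{BB}, that is, the element of least norm in the closure of $\S^n_+-E$. Then $\|D\|=\dist(E,\S^n_+)$ and
\[
\inf\{\langle D,X-\phi(x)\rangle:X\succeq O,\ x\in\R^d\}=\|D\|^2.
\]
Hence $D\succeq O$, $B^*(D)=0$ and $-\langle D,A\rangle=\|D\|^2$. So $Y=Y(x)=\phi(x)+D$ is orthogonal to $D$. Expanding $\|X-Y+D\|^2$, we obtain
\begin{equation}\label{eq:gap}
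f(x)=\min_{X\succeq O}\Bigl(\tfrac12\|X-Y(x)\|^2+\langle D,X\rangle\Bigr).
\end{equation}
We partition matrices according to $\R^n=\ker D\oplus(\ker D)^\perp$, omitting empty blocks. With $Y'=Y-(Y_{11}\oplus O)$, define the affine maps
\begin{align*}
M_0(x)&=Y_{11}\oplus Y'\oplus(-Y'),\\
M_1(x,\epsilon,\zeta)&=(Y_{11}+\epsilon I)\oplus(\epsilon I+Y_{22})\oplus(\epsilon I-Y_{22})\oplus
\begin{pmatrix}Y_{11}+I&Y_{12}\\Y_{21}&\zeta I\end{pmatrix},
\end{align*}
and let $\rho(x)=\min\{\epsilon\ge0:M_0(x)+\epsilon I\succeq O\}$.

\begin{lemma}\label{lemma:lmi}
On bounded sets, $f=\Theta(\rho^2)$. Moreover, there are $C,\epsilon_0>0$ such that, for all $x\in\R^d$,
\begin{enumerate}
\item if $f(x)\le\epsilon^2$ and $0<\epsilon\le\epsilon_0$, then $M_1(x,C\epsilon,C\epsilon^2)\succeq O$;
\item if $M_1(x,\epsilon,\zeta)\succeq O$ and $\epsilon,\zeta\in[0,1]$, then $f(x)\le C(\epsilon^2+\zeta)$.
\end{enumerate}
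\end{lemma}
\begin{proof}
Suppose $f(x)\le\epsilon^2$, and let $X$ be the minimizer in \eqref{eq:gap}. Then $G=X-Y$ is $O(\epsilon)$, and $X_{22}=O(\epsilon^2)$. For bounded $x$ and $\epsilon$, the matrix $X$ is bounded, so $X\succeq O$ implies $X_{12}=O(\epsilon)$. Thus $\rho(x)=O(\epsilon)$. Conversely, inserting $(Y_{11}+\rho(x)I)\oplus O$ into \eqref{eq:gap} gives $f=O(\rho^2)$.

(i) With $X$ and $G$ as above, the first three summands of $M_1$ are PSD for large $C$. The last one equals
\[
X+\begin{pmatrix}I-G_{11}&-G_{12}\\-G_{21}&C\epsilon^2I-X_{22}\end{pmatrix}.
\]
A Schur complement shows that the second matrix is PSD for large $C$ and small $\epsilon$.

(ii) Let $Q$ be the orthogonal projector onto the sum of the eigenspaces of $Y_{11}$ with eigenvalues at least $1$. On the range of $I-Q$ we have $Y_{11}+I\preceq2I$, so the last summand of $M_1$ gives $\|(I-Q)Y_{12}\|^2=O(\zeta)$. Also,
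\[
X:=\begin{pmatrix}Y_{11}+\epsilon I&QY_{12}\\Y_{21}Q&2\zeta I\end{pmatrix}
\succeq\begin{pmatrix}\frac12Q(Y_{11}+I)Q&QY_{12}\\Y_{21}Q&2\zeta I\end{pmatrix}\succeq O,
\]
where the final inequality follows on multiplying the last summand of $M_1$ on both sides by $(Q/\sqrt2)\oplus\sqrt2I$. Since $Y_{22}=O(\epsilon)$, we have $\|X-Y\|^2=O(\epsilon^2+\zeta)$ and $\langle D,X\rangle=O(\zeta)$. Now use \eqref{eq:gap}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
We prove (i)--(iii) here. The converse is Proposition~\ref{prop:tight} below. To apply Theorem~\ref{thm:deform} to an affine map $M$ and an arc $v(t)$, we use the linear map $(z_0,v)\mapsto z_0M(v/z_0)$ and the arc $(1,v(t))$. We then divide the deformed arc by its first coordinate, which is positive by \eqref{eq:leading}.

\begin{proof}[Proof of \textup{(i)}]
Take $A=U_*$ and $\sigma=1$, and suppose that the convergence is not linear. By Theorem~\ref{thm:gradient}, there is a stable exponent $p=2\ell>2$ such that $\|U_k-U_*\|\sim Ck^{-1/(2\ell-2)}$. We must show $\ell\in\cL_c$.

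Let $\gamma,\theta,\eta$ be as in \eqref{eq:stable}. The convex set $Z=f^{-1}(0)=\{x:M_0(x)\succeq O\}$ contains $0$, and its linear span $L$ has codimension $c$. Choose $y$ in the relative interior of $Z$ with $\|y\|<\eta/2$.

First, we show $\theta\notin L$. For $\xi\in\ker M_0(y)$, the affine function $\xi^TM_0(x)\xi$ is nonnegative on $Z$ and vanishes at $y$, so it vanishes on $Z$. Thus $M_0(x)\xi=0$ on $Z$, and hence on $L$. Suppose $\theta\in L$. Since $\sqrt f$ is Lipschitz and $\ell>1$, we have $\rho(t\theta)=o(t)$. As $M_0(y)$ is positive definite on the orthogonal complement of its kernel,
\[
M_0\bigl((1-t)t\theta+ty\bigr)=(1-t)M_0(t\theta)+tM_0(y)\succeq O
\]
for small $t$. So $f$ vanishes at $t((1-t)\theta+y)$, which contradicts \eqref{eq:stable}.

Next, we move the arc into a subspace of dimension at most $c$. Choose a complement $L'$ of $L$ containing $\theta$, and a linear form $\pi$ on $L'$ with $\pi(\theta)=1$. Write $\gamma=\gamma_1+\gamma_2$ with $\gamma_1\in L$ and $\gamma_2\in L'$. Then $\gamma_1=o(t)$ and $\pi(\gamma_2)\sim t$. The point $\pi(\gamma_2)y-\gamma_1=t(y+o(1))$ lies in $L$, and hence in $Z$ for small $t$. Its midpoint with $\gamma$ is
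\[
\hat\gamma=\tfrac12\bigl(\gamma_2+\pi(\gamma_2)y\bigr)=\tfrac t2(\theta+y+o(1)),\qquad\theta+y\neq0.
\]
This arc lies in a linear image of $L'$, and $f(\hat\gamma)=O(t^{2\ell})$ by convexity. Since $\sqrt f$ is Lipschitz, these properties remain true after deleting the terms of order at least $\ell$ from the Puiseux expansion of $\hat\gamma$. We do so.

By Lemma~\ref{lemma:lmi}, $M_0(\hat\gamma)+C_1t^\ell I\succeq O$ for some $C_1>0$. The order set $S$ of $(1,\hat\gamma,C_1t^\ell)$ satisfies
\[
\{0,1,\ell\}\subset S\subset\{0\}\cup[1,\ell],\qquad\#S\le c+2,
\]
by Lemma~\ref{lemma:orders}. Suppose $1\notin S^*$. Then $\psi(0)=0<\psi(1)<1$ and $\psi(\ell)=\ell$. Theorem~\ref{thm:deform} and \eqref{eq:leading} give an arc
\[
x(t)=\tfrac R2t^{\psi(1)}(\theta+y+o(1))\quad\text{with}\quad\rho(x(t))=O(t^\ell).
\]
Thus $f(x(t))=O(t^{2\ell})$, whereas \eqref{eq:stable} gives $f(x(t))\ge\eta(\frac R2t^{\psi(1)})^{2\ell}$. This is a contradiction. Hence $1\in S^*$, and the mediated set $S^*$ shows that $\ell\in\cL_c$.
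\end{proof}

\begin{proof}[Proof of \textup{(ii)} and \textup{(iii)}]
Now $\sigma=-1$. By Theorem~\ref{thm:gradient}, there is a stable exponent $p=2q>0$ such that $\|U_k\|\sim Ck^{1/(2q+2)}$. Let $\gamma,\theta,\eta$ be as in \eqref{eq:stable}. As before, we delete from $\gamma$ the terms of order at least $q$.

By Lemma~\ref{lemma:lmi}, $M_1(\gamma,C_1t^q,C_1t^{2q})\succeq O$ for some $C_1>0$. The order set $S$ of $(1,\gamma,C_1t^q,C_1t^{2q})$ satisfies
\[
\{-1,0,q,2q\}\subset S\subset[-1,q]\cup\{2q\},\qquad\#S\le d+3.
\]
Suppose $0\notin S^*$. Then $\psi(0)=-\nu$ with $0<\nu<1$, while $\psi$ fixes $-1$ and $2q$. Lemma~\ref{lemma:psi}(ii) gives $\psi(q)\ge q-\nu/2$. Deforming the arc and dividing by its first coordinate, we obtain $M_1(x(t),\epsilon(t),\zeta(t))\succeq O$, where
\[
x(t)=Rt^{-(1-\nu)}(\theta+o(1)),\quad0<\epsilon(t)=O(t^{q+\nu/2}),\quad0<\zeta(t)=O(t^{2q+\nu}).
\]
By Lemma~\ref{lemma:lmi}, $f(x(t))=O(t^{2q+\nu})$. But \eqref{eq:stable} gives $f(x(t))\ge\eta(t^{1-\nu}/R)^{2q}$, a contradiction.

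So $0\in S^*$. Then $q\in S^*$ as well, since it is the midpoint of $0$ and $2q$. The image of $S^*$ under $e\mapsto2-e/q$ is mediated and has at most $d+1$ interior points. Its two smallest elements are $0,1$, and its largest is $\ell=2+1/q$. Thus $\ell\in\cL_{d+1}\setminus\{2\}$, and
\[
\frac1{2q+2}=\frac12-\frac1{2\ell-2}.
\]
This proves (ii).

If $\dist(E,\S^n_+)=0$, we use instead $\phi(\gamma)+C_1t^qI\succeq O$ and the arc $(1,\gamma,C_1t^q)$. Its order set $S$ has endpoints $-1,q$ and at most $d$ interior points, one of which is $0$. If $\psi(0)=-\nu<0$, the deformation gives $x(t)$ of the same form as above with $f(x(t))=O(t^{2q+2\nu})$, again contradicting \eqref{eq:stable}. Hence $0\in S^*$. By Lemma~\ref{lemma:wang}, the denominator of $w=1/(1+q)$ is at most $2^d$. This proves (iii).
\end{proof}

\subsection{Tightness}
It remains to construct an affine subspace from a mediated set.

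\begin{prop}\label{prop:tight}
The converse statement of Theorem~\ref{thm:main} holds.
\end{prop}
\begin{proof}
In the three cases, we choose $\sigma$, $q$ and a mediated set $S$ as follows.
\begin{enumerate}
\item Let $\sigma=1$ and $q=\ell$, and let $S$ be a set showing $\ell\in\cL_c$.
\item Let $\sigma=-1$ and $q=1/(\ell-2)$, and let $S$ be the image under $e\mapsto(2-e)q$ of a set showing $\ell\in\cL_{d+1}$. Then $\min S=-1$, $0\in S$, and the two largest elements of $S$ are $q,2q$.
\item Let $\sigma=-1$ and $q=1/w-1$. By Lemma~\ref{lemma:wang}, we can take $S\ni0$ with endpoints $-1,q$ and at most $d$ interior points.
\end{enumerate}
Put $J=\{e\in S:e<q,\ e\ne0\}$. Then $\min J=\sigma$. Moreover, $\#J\le c$ in case (i), and $\#J\le d$ otherwise. For $\xi=(\xi_e)_{e\in J}$, set $\xi_0=1$, $\xi_q=0$ and, in case (ii), $\xi_{2q}=-1$. Define
\begin{equation}\label{eq:model}
\phi(\xi)=\bigoplus_{e\in S,\ \min S<e<q}
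\begin{pmatrix}\xi_{e^-}&\xi_e\\\xi_e&\xi_{e^+}\end{pmatrix}.
\end{equation}
Every variable occurs in \eqref{eq:model}; for $\xi_{-1}$, consider the block of the least interior point. So the image $E$ of $\phi$ has dimension $\#J$, and the matrices have size $2\#J$.

Let $D$ be the diagonal matrix with $1$ at the positions of $\xi_{2q}$ and $0$ elsewhere; thus $D=O$ in cases (i) and (iii). Then $Y=\phi(\xi)+D$ is orthogonal to $D$. Hence $f(\xi)=\frac12\dist(\phi(\xi),\S^n_+)^2-\frac12\|D\|^2$ is given by \eqref{eq:gap}, and is nonnegative. On the arc $\xi_e=t^e$ $(e\in J)$, we have $\|\xi\|^\sigma\sim t$, and the PSD matrix
\[
X=\bigoplus_e\begin{pmatrix}t^{e^-}&t^e\\t^e&t^{e^+}\end{pmatrix}
\]
shows that $f=O(t^{2q})$. In particular, $\|D\|=\dist(E,\S^n_+)$.

We now prove the matching lower bound. Let $\xi\neq0$ with $t=\|\xi\|^\sigma\le1$, and suppose $f(\xi)\le\mu^2t^{2q}$ with $0<\mu\le1$. Put
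\[
y_e=|\xi_e|t^{-e}+\mu\quad(e\in S,\ e\le q),
\]
and $y_{2q}=\mu$ in case (ii). The minimizer $X$ in \eqref{eq:gap} satisfies $\|X-Y\|\le\sqrt2\mu t^q$ and $\langle D,X\rangle\le\mu^2t^{2q}$. So a diagonal entry of $X$ at a position of $\xi_a$ is at most $2y_at^a$. The $2\times2$ principal minors of $X$ give, for each block,
\[
|\xi_e|\le\sqrt2\mu t^q+2t^e\sqrt{y_{e^-}y_{e^+}}.
\]
Since all $y_a\ge\mu$, we get $y_e\le5\sqrt{y_{e^-}y_{e^+}}$. This also holds for the interior point $e=q$ in case (ii), because $y_q=\mu$.

We have $y_{\min S}\le2$ and $y_{\max S}=\mu$. Lemma~\ref{lemma:max}, applied to $\log y_e$, gives $C_1,\lambda>0$ depending only on $S$ such that $y_e\le C_1\mu^\lambda$ at all interior points. On the other hand, $y_e\ge(\#J)^{-1/2}$ at some interior point. Indeed, we can take $e=0$ if $\sigma=-1$, and an index $e\in J$ maximizing $|\xi_e|$ if $\sigma=1$. Therefore $\mu$ is bounded below by a positive constant.

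We have shown that $0<\liminf_{s\to0}f/s^{2q}<\infty$, and this remains true in orthonormal coordinates on $E$. In case (i), it follows by convexity that $E\cap\S^n_+=\{\phi(0)\}$. In the other cases $f$ has no zero. Indeed, the lower bound holds with the same proof for every $t\le1$ such that $t\|\xi\|\le1$, and such a $t>0$ exists for every $\xi$. Theorem~\ref{thm:gradient}(ii) with $p=2q$ now gives an AP sequence with the required rate.

Finally, we adjust the dimensions. Appending a block $\diag(u,-u)$ with a new variable $u$ raises $\dim E$ by one and leaves $\dim F$ unchanged. Appending a $1\times1$ block $(u)$ raises both by one when $F\neq\emptyset$. Neither operation changes $\dist(E,\S^n_+)$ or the emptiness of $F$, and new blocks that start at zero stay zero along the AP sequence. This yields the prescribed $d$ and $c$ with $n\le2d$.
\end{proof}

\begin{example}
For the mediated sets $\{0,1,2,3\}$ and $\{0,1,2,4\}$, formula \eqref{eq:model} gives the planes
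\[
\begin{pmatrix}1&\xi_1\\\xi_1&\xi_2\end{pmatrix}\oplus\begin{pmatrix}\xi_1&\xi_2\\\xi_2&0\end{pmatrix},\qquad
\begin{pmatrix}1&\xi_1\\\xi_1&\xi_2\end{pmatrix}\oplus\begin{pmatrix}1&\xi_2\\\xi_2&0\end{pmatrix}
\]
in $\S^4$. They carry AP sequences with rates $k^{-1/4}$ and $k^{-1/6}$ respectively. The set $\{0,1,\frac53,2,\frac73\}$ gives a $3$-plane with rate $k^{-3/8}$. By Theorem~\ref{thm:main}, this rate occurs for no line or plane, whatever the size of the matrices.
\end{example}

\begin{example}
For $\beta\ge0$, consider the line $\phi(u)=\left(\begin{smallmatrix}u&1\\1&-\beta\end{smallmatrix}\right)$. Its distance $\beta$ from $\S^2_+$ is not attained. As $u\to\infty$, the negative eigenvalue is $\lambda(u)=-\beta-u^{-1}+O(u^{-2})$, and the iteration is $u_{k+1}=u_k-\lambda(u_k)\lambda'(u_k)$. If $\beta=0$, then $u_{k+1}-u_k\sim u_k^{-3}$ and $u_k\sim(4k)^{1/4}$. If $\beta>0$, then $u_{k+1}-u_k\sim\beta u_k^{-2}$ and $u_k\sim(3\beta k)^{1/3}$. The exponents $\frac12-\frac14$ and $\frac12-\frac16$ correspond to the two planes in the previous example.
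\end{example}

\end{document}
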